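# Walls without skin friction and the limits of the Hadamard form for planar viscous flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shape gradients for incompressible flow are built from the wall shear. We construct planar no-slip walls with cusps on which this shear vanishes identically. For Stokes flow, every smooth obstacle is a limit of such frictionless obstacles, with unchanged inflow data and convergent states. Their cusps may be infinite in number, but accumulate at only finitely many points. For the Navier–Stokes equations at any Reynolds number, we construct frictionless periodic channels arbitrarily close to the straight one. For Stokes flow we also prove a lower bound: a frictionless approximation with convergent states that does not reverse the vorticity must lengthen a sheared wall by at least the factor $4/\pi$. This factor is attained.

**Keywords:** shape optimization, Hadamard form, wall shear stress, Navier–Stokes, overdetermined problem.

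## 1. Introduction

Schmidt and Schulz (2010) derive the Hadamard form of the shape derivative for general volume and surface objectives in Navier–Stokes flow. They assume that the gradient is an integrable function, which they associate with piecewise smooth boundaries. For the dissipation, and for many other volume objectives, every term of their gradient contains the wall shear. We ask how far such a formula can be extended, and how small the wall shear can be made by design. In planar Stokes flow the answer is extreme. Once cusps are admitted, the shear vanishes exactly on a dense set of obstacles. The formula then returns zero, while the true derivative stays close to that of the smooth shape.

Isolated flows without wall shear are classical, such as Stokes flow broadside to a flat plate. Richardson (1973) treats shear flow over periodic walls by conformal mapping, under both no-slip and stress-free conditions. The cycloid in Section 2 is a solution of that kind, and we claim no novelty for it. Lamboley and Pierre (2007) give a purely geometric functional whose shape derivative is concentrated at a cusp. Leithäuser, Pinnau and Feßler (2014) study approximate controllability of the linearized map from shape to wall shear. To our knowledge, exact removal of the shear near an arbitrary obstacle, its removal in a channel with inertia, and the bound $4/\pi$ are new.

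Three tools have earlier origins. The function $|\nabla\psi|^2-\psi\Delta\psi$ comes from Miranda (1948). The description of biharmonic functions by holomorphic null curves belongs to the theory of Laguerre minimal surfaces; see Skopenkov, Pottmann and Grohs (2012) for that theory. The transformation in Lemma 1 is of Darboux type; compare Musso and Nicolodi (2000).

Section 2 fixes the problem, and Section 3 collects the tools. Section 4 leads to the main results, Theorem 1 for Stokes obstacles and Theorem 2 for Navier–Stokes channels. Section 5 contains the lower bound and the consequences for the Hadamard form.

## 2. The design problem

Let $\mathcal D\subset\mathbb R^2=\mathbb C$ be a bounded Lipschitz channel with inflow $\Gamma_+$, fixed walls $\Gamma_w$ and outflow $\Gamma_-$. An *obstacle* is a closed Jordan domain $K\subset\mathcal D$. The normal $n$ points out of $\Omega=\mathcal D\setminus K$. The objectives are
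$$J(K)=\int_\Omega f(u,Du,p)\,dA+\int_{\partial K}g(u,\partial_nu,p,n)\,dS,$$
subject to
$$-\mu\Delta u+\rho\,u\cdot\nabla u+\nabla p=0,\qquad \operatorname{div}u=0\quad\text{in }\Omega. \tag{1}$$
The boundary conditions are $u=u_+$ on $\Gamma_+$, $u=0$ on $\Gamma_w\cup\partial K$, and $pn=\mu\partial_nu$ on $\Gamma_-$.

**Except in Section 4.2, we take $\rho=0$.** The state is then the unique minimizer of $\int|Du|^2$ among divergence-free fields in $H^1(\mathcal D)$ that take the Dirichlet data and vanish quasi-everywhere on $K$. We assume that the data admit such fields.

We write $u=\nabla^\perp\psi$ and $\omega=\Delta\psi$. On a no-slip wall, $|\partial_nu|=|\omega|$. The notation $K_m\to K$ means that the boundaries converge uniformly in suitable parameterizations.

**Definition 1 (Frictionless wall).** A locally rectifiable wall is *frictionless* if, outside a closed countable set $\Sigma$, it is a $C^2$ curve up to which $u$ is $C^1$ and $p$ is continuous, with $u=0$ and $Du=0$ on it.

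The model is the cycloid. For $\zeta=x+iy$ with $y\ge0$, put
$$z=\zeta+ie^{i\zeta},\qquad \psi=\tfrac12y^2-\tfrac12y+\tfrac14(1-e^{-2y}).$$
Then $\psi=O(y^3)$, and $\Delta_z\psi=(1-|e^{i\zeta}|^2)/|1-e^{i\zeta}|^2$ is harmonic. We need an exact counterpart on a curved wall, including the separation points, where the shear changes sign.

## 3. Complex calculus for walls with cusps

### 3.1. Review on Goursat pairs

Locally, a Stokes stream function is $\psi_X=2\operatorname{Re}(\bar zX_1+X_2)$ for a holomorphic *pair* $X=(X_1,X_2)^T$, and
$$F:=X_1'=\tfrac18(\omega+ip/\mu).$$
Let $M_X$ be the matrix with columns $X'$ and $X-zX'$. Then $M_X(z,1)^T=X$ and $M_X'(z,1)^T=0$. Conversely, suppose $M(\zeta)$ is holomorphic and $M'(Y,1)^T=0$ with $Y$ locally univalent. Then $M=M_X\circ Y$, where $X\circ Y=M(Y,1)^T$.

The Hermitian matrix $H=M_X+\overline{M_X}^{\,T}$ satisfies
$$H_{11}=\psi_{z\bar z},\quad (1,0)H(z,1)^T=\psi_{\bar z},\quad (\bar z,1)H(z,1)^T=\psi,\quad \det H=\psi\psi_{z\bar z}-|\psi_z|^2. \tag{2}$$
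Thus $u=0$ and $Du=0$ on any regular arc where $H=0$.

The function $\psi$ determines $M_X$ up to a skew-Hermitian constant. On a circuit around an obstacle, $M_X$ may change by such a constant. We write $Y^*(\zeta)=\overline{Y(\bar\zeta)}$, and include a transposition for matrices.

### 3.2. A transformation of Stokes flows

Let $M,L,Y,S,Z,\hat Z,w$ be holomorphic in $\zeta$, with
$$M'(Y,1)^T=0,\qquad (S,1)L'=0,\qquad H:=M+L=w\,(1,-\hat Z)^T(1,-Z). \tag{3}$$
Put
$$d=Z-Y,\qquad \hat d=\hat Z-S,\qquad \kappa=\frac{\hat d\,L_{11}'}{w\hat Z'},\qquad N=\frac{iZ'}{(1+\kappa)d}.$$
We assume that none of $w,d,\hat d,Z',\hat Z',1+\kappa$ vanishes identically. For a function $E$, define
$$\xi=\frac E{1-E},\qquad \tilde M=M+\xi H,\qquad \Phi=Y+\frac{d\cdot E}{1+\kappa(1-E)}. \tag{4}$$

**Lemma 1 (Transformation).** *Let $E'=iNE$.*

*(i) We have $\tilde M'(\Phi,1)^T=0$ and $\Phi'=(1-E)G$, where*
$$G=Z'\,\frac{1+2\kappa+\kappa^2(1-E)}{(1+\kappa(1-E))^2}-\partial_\zeta\frac{(1+\kappa)d}{1+\kappa(1-E)}.$$
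*The last derivative is taken with $E$ held fixed.*

*(ii) The data $(\tilde M,\Phi)$ satisfy (3) with the same $L,S,Z,\hat Z$. The function $\tilde E=-\xi$ solves the corresponding equation $\tilde E'=i\tilde N\tilde E$, and transforming with it returns $(M,Y)$.*

*(iii) If $L=M^*$, $S=Y^*$ and $\hat Z=Z^*$, then $N$ is real on the real axis. If also $|E|=1$ there, then $\tilde M$ is skew-Hermitian at real points with $E\ne1$.*

*Proof.* Fix $z$ and let $v=(z,1)^T$. We have
$$M'v=(z-Y)M'(1,0)^T,\qquad (\hat Z,1)H=0,\qquad (\hat Z,1)H'v=-w\hat Z'(z-Z).$$
Since $(\hat Z,1)L'=\hat d\,(1,0)L'$, it follows that
$$(\hat Z,1)M'v=-w\hat Z'(1+\kappa)(z-Y). \tag{5}$$
The affine function $(S,1)M'v=(S,1)H'v$ vanishes at $z=Y$ and equals $w\hat dZ'$ at $z=Z$. Using $\xi'=iN\xi(1+\xi)$, we obtain
$$\begin{aligned}(\hat Z,1)\tilde M'v&=-w\hat Z'\,[(1+\kappa)(z-Y)+\xi(z-Z)],\\ (S,1)\tilde M'v&=-iN(1+\xi)w\hat d\,[(1+\kappa)(z-Y)+\xi(z-Z)].\end{aligned}$$
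The two row vectors are independent, and the bracket vanishes at $z=\Phi$. The formula for $\Phi'$ follows by differentiating
$$Z-\Phi=\frac{(1+\kappa)(1-E)d}{1+\kappa(1-E)}. \tag{6}$$

For (ii), note that $\tilde M+L=H/(1-E)$. Hence $\tilde\kappa=\kappa(1-E)$, and (6) gives $\tilde N=N/(1-E)$. So $\tilde E'=i\tilde N\tilde E$ and $\tilde\xi=-E$. Substitution in (4) returns $M$ and $Y$.

For (iii), the identity $(\hat Z,1)H'(Z,1)^T=0$ shows that $(\hat Z,1)M'(Z,1)^T$ is imaginary on the real axis. By (5) it equals $-iw|Z'|^2/N$, so $N$ is real. Finally, $\xi^*=-1-\xi$ gives $\tilde M^*=-\tilde M$. ∎

### 3.3. Injectivity and finite energy

**Lemma 2 (Injectivity).** *Let $\zeta_1\ne\zeta_2$ and $0<\delta:=|N(\zeta_1)||\zeta_1-\zeta_2|\le C_0$. Suppose that, on the segment joining these points,*
$$E=e^{i\Theta},\quad \Theta'=N,\quad |E|\le1,\quad \Phi'=(1-E)G,$$
$$|N/N(\zeta_1)-1|\le\tfrac1{10},\qquad |G/G(\zeta_1)-1|\le\sigma\delta .$$
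*If $\sigma$ is small in terms of $C_0$, then $\Phi(\zeta_1)\ne\Phi(\zeta_2)$.*

*Proof.* Let $a$ be the mean of $|1-E|$ on the segment. There $\Theta$ multiplies distances by $|N(\zeta_1)|$, up to ten percent. Also $|1-E|\ge c\min(1,\operatorname{dist}(\Theta,2\pi\mathbb Z))$. Hence $a\ge c(C_0)\delta$. Since $\operatorname{Re}(1-E)\ge\frac12|1-E|^2$,
$$\frac{|\Phi(\zeta_1)-\Phi(\zeta_2)|}{|G(\zeta_1)||\zeta_1-\zeta_2|}\ge\frac{a^2}2-\sigma\delta a>0.\qquad∎$$

**Lemma 3 (Finite energy).** *Let $u$ be divergence-free and as in Definition 1. Suppose that near the wall $u$ is bounded and $\omega\in L^2$. Then its extension by zero is locally in $H^1$ and vanishes quasi-everywhere on the solid. If $(u,p)$ also solves the Stokes problem in $\Omega$ with the outer boundary conditions and $p\in L^2$, then $u$ is the state.*

*Proof.* Off $\Sigma$, the extension is $C^1$ and $\bar\partial(u_1-iu_2)=-i\omega/2$. This identity persists across $\Sigma$, because $u$ is bounded and $\Sigma$ has length zero. Ellipticity of $\bar\partial$ gives $u\in H^1_{\rm loc}$. It vanishes quasi-everywhere on the solid because $\Sigma$ has capacity zero.

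If $p\in L^2$, the weak equation extends by density from fields vanishing near $K$ to fields vanishing quasi-everywhere on $K$. ∎

## 4. Construction of frictionless shapes

### 4.1. Obstacles in Stokes flow

**Lemma 4 (Simple separation points).** *Every smooth obstacle is a $C^\infty$ limit of analytic obstacles whose wall vorticity either vanishes identically or has only simple zeros.*

*Proof.* We may start with an analytic obstacle. Its wall vorticity is analytic, so assume that it has finitely many zeros. Let one of them lie at arclength $s=0$.

Take a deformation $V$ vanishing near this point. The derivative of the wall vorticity there is the vorticity of the Stokes flow with data $\psi'=0$ and $\partial_n\psi'=-\langle V,n\rangle\omega$. We can make the latter equal to $\chi(s/\delta)$, where $0\le\chi\in C_c^\infty(1,2)$ is nonzero.

After magnification by $1/\delta$, these velocities have bounded Dirichlet energy. They converge, locally smoothly up to the wall, to the unique finite-energy solution in the half-plane. Its stream function is $\pm y$ times the Poisson integral of $\chi$, so its vorticity at the origin is $\pm\frac2\pi\int\chi(s)s^{-2}ds\ne0$.

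By density, for each zero there is an analytic deformation that changes the vorticity there to first order. Sard's theorem, applied to the family spanned by these deformations, gives the claim. ∎

Fix an analytic obstacle with simple zeros. Let $Y_0$ map a strip about the real axis of $\mathbb C/2\pi\mathbb Z$ conformally onto a neighborhood of $\partial K$, with the fluid in $y>0$. We pull stream functions back by $Y_0$.

The zeros $x_1,\dots,x_r$ of $\psi_{yy}(\cdot,0)$ are even in number, possibly none. Put
$$t(\zeta)=\pm\prod_j\sin\frac{\zeta-x_j}2,\qquad W=\frac{\psi_{yy}(\cdot,0)}t,\qquad N_0=\frac{b\sqrt{W/8}}{t^2},$$
with the sign chosen so that $W>0$. Here $b$ is a real trigonometric polynomial with $b(x_j)=1$, and the values $b'(x_j)$ are chosen so that $N_0$ has no residues. Adding a large multiple of $t^2$ to $b$ makes $b$ positive. It also makes the mean of $N_0$ on horizontal lines near the axis positive.

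A real primitive of $N_0$ has the form
$$\Theta_0=-\sum_jc_j\cot\frac{\zeta-x_j}2+\text{holomorphic},\qquad c_j>0.$$
The function $|t|^2\operatorname{Im}\Theta_0/y$ is continuous and equals $t^2N_0>0$ on the axis. Fix $h>0$ so small that $Y_0$ is conformal with image in $\mathcal D$, and $b,W$ have no zeros, on $|y|\le15h$, and that
$$\operatorname{Im}\Theta_0\ge cy/|t|^2\qquad(0<y\le15h). \tag{7}$$
Let $C_a=Y_0(\{y=ah\})$, with interior $I_a$ and exterior $O_a$ in $\mathbb C$.

We now perturb the flow so that Lemma 1 applies. Two correction terms $\alpha,\beta$ will later restore the outer boundary conditions. Let $\mathcal B$ consist of all $(\alpha,\beta)$ such that $\alpha$ is a holomorphic pair on $I_7$, $\beta$ is one on $O_1$ with $\beta(\infty)=0$, and both are bounded by $1$. Let $\varepsilon$ be small, and allow $b$ and the $x_j$, hence $t$, to vary slightly.

Choose a cutoff $\theta$ equal to $0$ on $I_{13}$ and to $1$ on $O_{14}$. Solve the Stokes problem outside $K$ with the original outer conditions, the force
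$$\varepsilon^5\big[-\mu\Delta\nabla^\perp(\theta\psi_\beta)+\nabla(\theta p_\beta)\big],$$
and the wall data
$$(\psi^\sharp,\psi^\sharp_y)=(\varepsilon^2t^5/b^2,\,0)-\varepsilon^5\mathcal I(\psi_\alpha,\partial_y\psi_\alpha)\quad\text{on }y=0.$$
Here $\mathcal I$ interpolates derivatives up to order four at the $x_j$, within a fixed space of trigonometric polynomials. The force is supported between $C_{13}$ and $C_{14}$.

Let $X^\sharp$ be the pair of $\psi^\sharp$, normalized by a fixed linear rule. On the wall, $\psi_z=\bar zX_1'+\overline{X_1}+X_2'$ is prescribed and analytic. This identity continues first $X_1^\sharp$ and then $X_2^\sharp$ by reflection, with uniform bounds on $|y|\le12h$. Set
$$X=X^\sharp+\varepsilon^5\alpha,\qquad P=X^\sharp+\varepsilon^5\beta .$$
By construction,
$$\psi^\sharp+\varepsilon^5(1-\theta)\psi_\beta \tag{8}$$
continues $\psi_P$ to a force-free Stokes flow in $\mathcal D\cap O_1$ with the original outer conditions.

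**Lemma 5 (Choice of the parameters).** *For every large integer $m$ and every $(\alpha,\beta)\in\mathcal B$, one can choose $\varepsilon\asymp1/m$, $b$, the $x_j$ and a map $Y$, continuously in $(\alpha,\beta)$, such that the following holds. The data $M=M_X\circ Y$, $L=M^*$, $S=Y^*$ satisfy (3) with $\hat Z=Z^*$. The function $N$ has no residues and has mean $m$. Uniformly on closed substrips of $|y|<7h$,*
$$Y-Y_0=O(\varepsilon t^2),\quad |d|\asymp\varepsilon|t|^2,\quad |w|\asymp|t|,\quad \kappa=O(\varepsilon),\quad \varepsilon t^2N=b\sqrt{W/8}+O(\varepsilon). \tag{9}$$

*Proof.* Write $\psi=\psi_X$. Since the original zeros are simple, the implicit function theorem determines the $x_j$ from $\psi_{yy}(x_j,0)=0$. On $y=0$ we then have
$$\psi=\varepsilon^2t^5(b^{-2}+O(\varepsilon^3)),\qquad \psi_y=O(\varepsilon^5t^5),\qquad \psi_{yy}=t(W+O(\varepsilon)).$$
Substitute $y=\varepsilon t(x)^2\eta$. Taylor's formula gives
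$$\begin{aligned}\psi&=\varepsilon^2t^5\big(b^{-2}+\tfrac12W\eta^2+O(\varepsilon)\big),&\psi_x&=O(\varepsilon^2t^4),\\ \psi_y&=\varepsilon t^3(W\eta+O(\varepsilon)),&\Delta\psi&=t(W+O(\varepsilon)).\end{aligned}$$
After division by the displayed powers, all remainders are holomorphic in $(x,\eta)$ and smooth in the parameters, including at $\varepsilon=0$. Therefore
$$\frac{\psi\Delta\psi-\psi_x^2-\psi_y^2}{\varepsilon^2t^6}=\frac W{b^2}-\frac{W^2\eta^2}2+O(\varepsilon).$$
This has a simple holomorphic root $\eta=-b^{-1}\sqrt{2/W}+O(\varepsilon)$, real on the axis.

Put $Y(\zeta)=Y_0(\zeta+i\varepsilon t^2\eta)$. By (2), $\det(M+M^*)=0$. This gives (3), with $w=\psi_{z\bar z}$ and
$$d=-\psi_{\bar z}/\psi_{z\bar z}=-2i\varepsilon t^2\eta\,Y_0'(1+O(\varepsilon)).$$
The estimates (9) follow.

The residues of $\varepsilon N$ are real and smooth in the parameters. At $\varepsilon=0$ they can be varied independently through the $b'(x_j)$. The implicit function theorem therefore gives $b$, in a fixed $r$-dimensional affine space, for which they vanish.

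The mean of $\varepsilon N$ is now a smooth function $\Pi(\varepsilon,\alpha,\beta)=\Pi_0+O(\varepsilon)$ with $\Pi_0>0$ and bounded derivatives. For large $m$, the equation $\Pi=m\varepsilon$ has a unique small solution. ∎

Let $\Theta$ be the primitive of $N$ that vanishes at a fixed real point away from the $x_j$. Then $E=e^{i\Theta}$ is periodic and unimodular on the axis. The function $\varepsilon\Theta$ has the same form as $\Theta_0$, with data changed by $O(\varepsilon)$. Hence, as in (7),
$$\operatorname{Im}\Theta\ge\frac{cy}{\varepsilon|t|^2}\qquad(0<y\le6h). \tag{10}$$
Let $\tilde X$ be the pair defined by $(\tilde M,\Phi)$.

**Lemma 6 (The wall layer).** *For large $m$, the map $\Phi$ is continuous and injective on $0\le y\le6h$. The curve $\Phi(\{y=0\})$ is frictionless for $\tilde X$. It is analytic except at the points $\Phi(x_j)$ and at cusps pointing into the fluid, which accumulate only at those points. The velocity is bounded, and $\omega,p\in L^2$.*

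*Proof.* By (4) and (9), $\Phi=Y_0+O(\varepsilon t^2)$. So $\Phi(\zeta_1)=\Phi(\zeta_2)$ forces $|\zeta_1-\zeta_2|\le C\varepsilon|t(\zeta_1)|^2$. On the joining segment,
$$N/N(\zeta_1)=1+O(\varepsilon),\qquad G=Y_0'+O(\varepsilon),\qquad |G'|\le C\varepsilon|N|.$$
Lemma 2 gives $\zeta_1=\zeta_2$.

The derivative $\Phi'$ is bounded. Its zeros are the real points with $E=1$, and they are simple, so the fluid angle there is $2\pi$. Lemma 1(iii) and (2) give $u=0$ and $Du=0$ on the remaining arcs.

By (2), the transformed stream function satisfies
$$\psi_{\bar z}(\Phi)=O(1)+\xi w(\Phi-Z)+\overline{\xi w}\,\big(\Phi-Z(\bar\zeta)\big).$$
This is bounded, because $|\Phi-Z|\le C\varepsilon|1-E|$ and $y|\xi|\le y/\operatorname{Im}\Theta\le C\varepsilon$. Finally,
$$F(\Phi)=M_{11}+w\xi,\qquad \iint|w\xi|^2|\Phi'|^2\le C\iint|E|^2\le C\varepsilon. \tag{11}$$
Hence $\omega,p\in L^2$. ∎

Away from the wall, $\tilde X-X$ is exponentially small. It remains to absorb this difference exactly.

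**Lemma 7 (Exact matching).** *For every large $m$ there is $(\alpha,\beta)\in\mathcal B$ such that $\tilde X=P$ between $C_1$ and $C_5$.*

*Proof.* **Step 1: transforming nearby pairs.** Fix $(\alpha,\beta)$. Mark by $^\circ$ the objects obtained with $\alpha=\beta=0$ and the same $\varepsilon,b$. For them, (9) holds on $|y|\le11h$. Fix
$$S=(Y^\circ)^*,\qquad L=(M_X\circ Y^\circ)^*.$$
We work on the universal cover, on finitely many fixed rectangles in $h/4\le y\le11h$. Each contains $\zeta_*=3ih$ and more than one period. Every application of the transformation passes to a smaller rectangle.

Let $Q$ be a pair on such a rectangle with $|Q-X^\sharp|<\varepsilon^4$. The function
$$z\mapsto\det(M_Q(z)+L(\zeta))$$
differs by $O(\varepsilon^4)$ from its counterpart for $X^\circ$. The latter vanishes at $Y^\circ(\zeta)$. By (5), its derivative there is $-w^2\hat Z'(1+\kappa)d/Y'$, evaluated for $X^\circ$, which has modulus $\asymp\varepsilon$.

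There is consequently a unique zero within distance $c\varepsilon$, and it equals $Y^\circ+O(\varepsilon^3)$. This gives data (3) for $Q$, with $N_Q=N^\circ+O(\varepsilon)$. For $Q=X$, they are the data of Lemma 5 in a different parameter. The construction (4) is invariant under reparameterization.

Let $c_+$ be the value of the function $E$ above at the point corresponding to $\zeta_*$, and let $c_-=-c_+/(1-c_+)$. For $|q|<1$, insert
$$E=c_\pm\exp\Big(i\int_{\zeta_*}^\zeta(N_Q-q)\,d\zeta\Big)$$
in (4), and define a pair by $(T_{\pm,q}Q)\circ\Phi=\tilde M(\Phi,1)^T$. Here $\log|E|=-\varepsilon^{-1}\operatorname{Im}\Theta_0+O(1)$.

Thus $T_{\pm,q}Q-Q$ is exponentially small, and it is holomorphic in $(Q,q)$. Cauchy's estimate on the balls of half the radius gives
$$T_{\pm,q}Q-Q\ \text{ is bounded by }\tau=e^{-c/\varepsilon}\text{ and is }\tau\text{-Lipschitz in }(Q,q). \tag{12}$$
By Lemma 1(ii), $T_{+,0}$ and $T_{-,0}$ are mutually inverse.

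If $Q-X^\sharp$ is periodic, the skew-Hermitian periods of $M$ and $L$ cancel, so $N_Q$ is periodic. Let $q(Q)$ be its mean minus $m$. This is $O(\varepsilon)$ and holomorphic in $Q$. Put $T_\pm Q=T_{\pm,q(Q)}Q$. Then $T_\pm Q-Q$ is periodic.

We have $q(X)=0$ and $T_+X=\tilde X$. Also $q(\tilde X)=0$, because $E$ and $-E/(1-E)$ have the same winding number. Hence $T_-\tilde X=X$.

**Step 2: a fixed point.** Cauchy's formula splits a holomorphic pair on an annulus into an inner part and an outer part vanishing at infinity. Consider
$$(\alpha,\beta)\mapsto\varepsilon^{-5}\big((T_-P-P)^{\rm in},\ (T_+X-X)^{\rm out}\big).$$
By (12), the components are $O(\varepsilon^{-5}\tau)$ on the larger sets $I_8$ and $O_{1/2}$. This is therefore a continuous compact map of $\mathcal B$ into itself, and Schauder's theorem gives a fixed point.

At the fixed point, $\gamma:=\tilde X-P$ has no outer part and $\delta:=X-T_-P$ has no inner part. In supremum norms,
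$$\|\gamma\|_{I_4}\le C\|\gamma-\delta\|_{C_5},\qquad \|\delta\|_{O_{5/2}}\le C\|\gamma-\delta\|_{C_2}. \tag{13}$$

**Step 3: the defect vanishes.** Since
$$\gamma-\delta=(T_-P-P)-(T_-\tilde X-\tilde X),$$
Cauchy's estimate and (12) give
$$|q(P)|\le C\varepsilon^{-3}\|\gamma\|_{I_4},\qquad \|\gamma-\delta\|_{C_2}\le C\varepsilon^{-3}\tau\|\gamma\|_{I_4}.$$
Next let $Q=T_{-,0}P$. Then $T_{+,0}Q=P$ and $|Q-T_-P|\le\tau|q(P)|$. The identity
$$\gamma-\delta=(T_{+,0}X-X)-(T_{+,0}Q-Q)+(T_-P-Q)$$
therefore gives
$$\|\gamma-\delta\|_{C_5}\le\tau\|\delta\|_{O_{5/2}}+2\tau|q(P)|.$$
Together with (13), these inequalities yield $\|\gamma\|_{I_4}\le C\varepsilon^{-3}\tau\|\gamma\|_{I_4}$. Thus $\gamma=0$ for large $m$. ∎

**Theorem 1 (Frictionless obstacles are dense).** *Let $\rho=0$.*

*(a) Let $K$ be analytic, with only simple zeros of the wall vorticity. Then there are frictionless obstacles $K_m\to K$ whose states satisfy $u_m\to u$ in $H^1(\mathcal D)$. Each $\partial K_m$ is analytic apart from cusps and their finitely many accumulation points, and*
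$$|\partial K_m|\to\frac4\pi|\partial K|.$$
*Each point of $\partial K$ with $\omega\ne0$ has a neighborhood in which $\omega_m$ has one sign for large $m$.*

*(b) Every smooth obstacle is a limit of frictionless obstacles of this regularity, with convergence of the states in $H^1(\mathcal D)$.*

*Proof.* Let $K_m$ be bounded by $\Phi(\{y=0\})$. By Lemma 7, the flow of $\tilde X$ and the flow (8) fit together. By Lemmas 3 and 6, the result is the state of $K_m$, and $K_m$ is frictionless.

Outside $C_2$, the states converge in $H^1$ by (8). Inside $C_3$, the vorticities, extended by zero, converge in $L^2$ by (11). The local div–curl estimate gives convergence in $H^1(\mathcal D)$.

On the axis, $|\Phi'|=|Y_0'||1-e^{i\Theta}|+O(\varepsilon)$. Away from the $x_j$, the phase $\Theta$ equidistributes, and the mean of $|1-e^{i\vartheta}|$ is $4/\pi$. This gives the length.

Near a point with $t\ne0$, equation (11) and $w=M_{11}+M_{11}^*$ give
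$$\tfrac14\omega_m(\Phi)=w(x)\frac{1-|E|^2}{|1-E|^2}+O\Big(\frac y{|1-E|}\Big).$$
Since $1-|E|^2\ge c\min(1,y/\varepsilon)$, the first term dominates for small $y$ and $\varepsilon$. This proves (a).

Part (b) follows from Lemma 4 and a diagonal argument. An analytic obstacle with zero wall vorticity is already frictionless. ∎

### 4.2. Channels in Navier–Stokes flow

With inertia there are no Goursat pairs. We use instead that the stream function of the cycloid depends on only one conformal coordinate, so that the linearized problem is a Fourier multiplier.

**Theorem 2 (Frictionless channels at every Reynolds number).** *Let $\mu>0$, $\rho\ge0$ and a nonzero flux be given. Arbitrarily close to a straight strip there is a periodic channel with frictionless walls that carries a solution of (1) with this flux. Each wall has one cusp per period and is $C^{2,1/2}$ elsewhere. The velocity is periodic, continuous up to the walls, and of finite Dirichlet energy per period.*

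*Proof.* We work in conformal coordinates on $\mathbb T\times(0,\ell)$, with $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\ell$ large. The line $y=\ell$ will be the center line. The equations are
$$\Delta\psi=|\Phi'|^2\omega,\qquad \Delta\omega=R\{\psi,\omega\},\qquad \{\psi,\omega\}=\psi_x\omega_y-\psi_y\omega_x. \tag{14}$$
We take $0\le R\le R_0/\ell^2$, with $R_0$ arbitrary and fixed. Constants are independent of $\ell$.

Put $E=e^{i\zeta}$, $\hat E=e^{-2\ell}/E$, $\Lambda=|1-E|^2|1-\hat E|^2$, and
$$\omega_0=1-\frac y\ell+2\sum_{k\ge1}\frac{\sinh k(\ell-y)}{\sinh k\ell}\cos kx=\frac{1-|E|^2}{|1-E|^2}-\frac y\ell+O(e^{y-2\ell}).$$
Write $\bar s$ for the mean of $s$ in $x$, and set
$$\|s\|_j=\|\bar s\|_{C^{j,1/2}}+\|e^{y/2}(s-\bar s)\|_{C^{j,1/2}}.$$
Let $\mathcal X$ be the space of functions vanishing on $y=0$, with norm $\|\cdot\|_2$. For $s_0=1-e^{-2y}-y/\ell$, we have $\|\Lambda\omega_0-s_0\|_2\le C/\ell$.

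*The linear problem.* For $s\in\mathcal X$, solve $\Delta\psi=s$ with $\psi=\bar\psi_y=0$ on $y=0$ and $\psi$ constant on $y=\ell$. Put $Bs=\psi_y(\cdot,0)$. Fourier expansion and Schauder estimates show that $B:\mathcal X\to C^{3,1/2}(\mathbb T)$ is uniformly bounded. If $Bs=0$ and $\|s\|_2\le C$, then
$$|\psi_y|\le C\ell,\qquad |\psi_x|\le Ce^{-y/2},\qquad |\nabla\psi|+y|D^2\psi|\le Cy^2\quad(y\le1). \tag{15}$$

Extend a mean-zero function $v\in C^{1,1/2}(\mathbb T)$ harmonically, with $v_y=0$ on $y=\ell$. Multiplication by $v$ has norm at most $C\|v\|$ on $\mathcal X$, because $yD^2v$ and $s/y$ are $C^{1/2}$ near the wall.

The operator $\mathcal Tv=B(2vs_0)$ has, at the frequencies $\pm k$, the symbol
$$-2\int_0^\ell s_0\,\frac{\sinh2k(\ell-y)}{\sinh2k\ell}\,dy=-\frac1{k(k+1)}+\frac1{2\ell k^2}+O(e^{-k\ell}).$$
For large $\ell$, it thus has a uniformly bounded inverse from $C^{3,1/2}$ to $C^{1,1/2}$ on mean-zero functions.

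*The vorticity.* For $s$ as in (15), solve
$$\Delta\varpi=R\{\psi,\omega_0+\varpi\},\qquad \varpi=0\quad\text{on }y=0,\ell.$$
Near the pole, $|D^j\omega_0|\le C|1-E|^{-1-j}$. By (15), the right side is bounded by $C\ell^{-1}e^{-y/2}(1+\|\varpi\|_1)$. A Neumann series therefore gives a solution with $\|\varpi\|_1\le C/\ell$.

The same bounds show that $\Lambda\{\psi,\omega_0\}$ is Lipschitz near the pole. Schauder estimates for $\Lambda\varpi$ then give $\|\Lambda\varpi\|_2\le C/\ell$. Applied to differences, they show that $s\mapsto\Lambda\varpi$ is $C/\ell$-Lipschitz.

*The fixed point.* On the set where $Bs=0$ and $\|v\|+\|s-s_0\|_2\le\ell^{-1/2}$, define
$$\mathcal N=e^{2v}\Lambda(\omega_0+\varpi)-(1+2v)s_0,\qquad \hat v=-\mathcal T^{-1}B\mathcal N,\qquad \hat s=(1+2\hat v)s_0+\mathcal N.$$
Here $\mathcal N=O(1/\ell)$, its Lipschitz constant is $O(\ell^{-1/2})$, and $B\hat s=0$. So $(v,s)\mapsto(\hat v,\hat s)$ is a contraction of this set. Its fixed point lies within $O(1/\ell)$ of $(0,s_0)$ and depends continuously on $R$.

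Let $\tilde v$ be the conjugate of $v$ that vanishes on $y=\ell$, and put
$$\Phi'=(1-E)(1-\hat E)e^{v+i\tilde v},\qquad \omega=\omega_0+\varpi.$$
Then (14) holds, and $\psi$, $\nabla\psi$ and $D^2\psi$ vanish on $y=0$. Extend $\Phi$ by Schwarz reflection across $y=\ell$, and extend $\omega$ and $\psi-\psi(\cdot,\ell)$ oddly.

Since $\Phi'=1-E-\hat E+O(1/\ell)$, points with the same image are at distance at most $5$. By symmetry we may take them in $y\le\ell+5$, where Lemma 2 applies with $N=1$ and $\sigma=O(1/\ell)$. Hence $\Phi$ is injective.

Near the wall, $|u|\le Cy^2/|1-E|\le Cy$ and $\omega\Phi'$ is bounded. Lemma 3 gives finite energy. The channel is simply connected, so the pressure is recovered from (14).

The half-width is $\ell+O(1)$, and the flux has modulus
$$2\int_0^\ell(\ell-y)\bar s\,dy=\tfrac23\ell^2(1+O(1/\ell)).$$
The Reynolds number is $R$ times this quantity. For a suitable $R_0$, it takes any prescribed value by continuity. Rescaling length and velocity, and letting $\ell\to\infty$, proves the theorem. ∎

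## 5. Application

### 5.1. A lower bound for the length

The factor $4/\pi$ in Theorem 1(a) cannot be improved without reversing the vorticity near the wall.

**Theorem 3 (Sharp cost in length).** *Let $\rho=0$ and let $K$ be smooth. Let $K_m\to K$ be frictionless, with $u_m\to u$ in $H^1(\mathcal D)$. Let $\Gamma\subset\partial K$ be relatively open, with $\omega\ne0$ on $\Gamma$. Suppose that each point of $\Gamma$ has a neighborhood in which $\omega_m$ has one sign for large $m$. Then, for every open set $U\supset\Gamma$,*
$$\liminf_m|\partial K_m\cap U|\ge\frac4\pi|\Gamma|.$$

*Proof.* Fix $z_0\in\Gamma$. Rotate the plane so that the oriented tangent at $z_0$ is $1$. Multiply the flows by a real constant and shift the pressures so that $F(z_0)=1$ and $F_m\to F$ locally in the fluid. Near $z_0$ we then have $\operatorname{Re}F_m\ge0$.

Let $\sigma(E)=\sum\sigma_kE^k$ be a Fejér mean of $|1-E|/(1-E)$ on the unit circle. Then $|\sigma|\le1$. The number $\sigma_0-\sigma_{-1}$ is the mean of $\sigma(E)(1-E)$, so it is as close to $4/\pi$ as we wish. With $E=(F-1)/(F+1)$, put
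$$a(F)=\sum_{k\ge0}\sigma_kE^k,\qquad b(F)=\sum_{k\ge1}\overline{\sigma_{-k}}E^k.$$
The functions $a,b,b'$ are bounded on $\operatorname{Re}F\ge0$. Since $\psi_{zz}=\bar zF'+X_2''$, the form
$$\Xi=a(F)\,dz+b(F)\,d\bar z+b'(F)\psi_{zz}\,dz$$
is $d(\bar z\,b(F))$ plus a holomorphic form. It is therefore closed.

On a no-slip wall, $\psi_{zz}\,dz=-2\operatorname{Re}F\,d\bar z$. Thus, along $\partial K$ at $z_0$,
$$\operatorname{Re}\Xi=\operatorname{Re}(\sigma_0-\sigma_{-1})\,dS.$$
On the regular arcs of $\partial K_m$ we have $|E|=1$ and $\psi_{zz}=0$, so
$$\operatorname{Re}\Xi_m=\operatorname{Re}(\sigma(E)\,dz)\le dS.$$
For a smooth $\chi\ge0$ supported near $z_0$, Stokes' theorem gives
$$\int_{\partial K_m}\chi\,dS\ge\operatorname{Re}\int_{\Omega_m}d\chi\wedge\Xi_m\longrightarrow\operatorname{Re}\int_\Omega d\chi\wedge\Xi=\operatorname{Re}\int_{\partial K}\chi\,\Xi.$$
The singular set contributes nothing, because it has capacity zero and $\Xi_m\in L^2$. The limit holds because $D^2\psi_m\to D^2\psi$ in $L^2$, while the other factors converge boundedly almost everywhere. Continuity of $\Xi$ on $\partial K$ and a partition of unity finish the proof. ∎

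### 5.2. Volume and surface formulations of the derivative

For $g=0$, Theorem 4 of Schmidt and Schulz (2010) gives the gradient density
$$f(u,Du,p)-\sum_i\Big(\mu\,\partial_n\lambda_i+\sum_j\frac{\partial f}{\partial a_{ij}}n_j\Big)\partial_nu_i, \tag{16}$$
where $\lambda$ is the adjoint velocity and $a_{ij}=\partial_ju_i$. If $f(0,0,p)=0$, this vanishes at every regular point of a frictionless wall, whatever the adjoint is. This includes the piecewise smooth walls of Theorem 2.

**Corollary 1 (Failure of the Hadamard form).** *Let $\rho=0$ and $J=\mu\int_\Omega|Du|^2$. Let $K$ be smooth, and let $K_m$ be as in Theorem 1(b). The density (16) vanishes almost everywhere on each $\partial K_m$. Nevertheless, $J$ is shape differentiable at $K_m$, and for every $V\in C_c^\infty(\mathcal D;\mathbb R^2)$,*
$$dJ(K_m)[V]\longrightarrow-\mu\int_{\partial K}\langle V,n\rangle|\partial_nu|^2\,dS.$$
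*For any sequence of smooth obstacles $K_m'$ whose states converge to $u$ in $H^1$, on the other hand,*
$$\liminf_m\int_{\partial K_m'}|\partial_nu_m'|^2\,dS\ge\int_{\partial K}|\partial_nu|^2\,dS.$$

*Proof.* The Piola transform of $\mathrm{id}+sV$ identifies the admissible fields of any obstacle with those of its image. The perturbed objective is thus the minimum of a smooth family of coercive quadratic forms over a fixed affine space. Its derivative is $Q_V(u)$, where $Q_V$ is a continuous quadratic form on $H^1(\mathcal D)$ that does not depend on the obstacle.

For a smooth obstacle, $Q_V(u)=-\mu\int\langle V,n\rangle|\partial_nu|^2dS$ (Pironneau, 1973). Continuity of $Q_V$ proves the first claim. For the second, choose $|V|\le1$ with $V=n$ on $\partial K$. ∎

So if $K$ has any wall shear, the approximating obstacles cannot be smooth. The whole shape derivative of $K_m$ is carried by a countable set, which the surface integral does not see.

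## 6. Summary

In planar Stokes flow, obstacles without any skin friction are dense. Each of them minimizes every objective $\int|\partial_nu|^q\,dS$ with $q>0$, and each appears stationary for the dissipation if the Hadamard density is used as the test. Without vorticity reversal, approximating a sheared wall in this way costs at least the factor $4/\pi$ in length, and this is optimal.

Frictionless channels exist at every Reynolds number. We have not proved density of frictionless obstacles for $\rho>0$, and we do not know whether the sign condition in Theorem 3 can be dropped.
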